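# Averaged SGD for Contextual Bandits When Exploration Decays Faster Than the Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study averaged stochastic gradient descent with inverse probability weights in a two-armed linear contextual bandit, with step size of order $t^{-\alpha}$ and exploration rate of order $t^{-\beta}$. For $\beta<\alpha$ the usual normal approximation holds. We determine the limiting distribution for every $\beta\in(\alpha,1]$ and find that it is governed by the integer part $k$ of $(1-\alpha)/(\beta-\alpha)$. When this ratio is an integer, the estimator has a non-degenerate, non-Gaussian limit. Otherwise it is asymptotically normal, at a rate that is discontinuous in $\beta$, around a point that depends on $k$. This point need not be the true parameter, although the bias after $T$ rounds is $O(1/T)$. For a scalar Gaussian covariate with nonzero mean, the estimator is consistent if and only if the ratio is not an integer and $k$ is even. For symmetric covariates and a non-integer ratio, the coverage of the nominal 95% plug-in interval converges to 67.3% in every dimension.

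## 1 Introduction

In a bandit problem (Robbins, 1952), exploration costs reward, so it is usually reduced as data accumulate. The classical $\varepsilon$-greedy schedule of Auer et al. (2002), for instance, explores with probability proportional to $1/t$. Inference for bandits trained by averaged stochastic gradient descent (SGD) has mostly been developed for exploration rates bounded away from zero.

Consider rewards $Y_t=X_t^\top\theta^*_{A_t}+\xi_t$, with covariate $X_t\in\mathbb R^p$ and action $A_t\in\{0,1\}$. Chen et al. (2021) proposed to run SGD with inverse probability weighting (IPW), choose actions $\varepsilon$-greedily, and report the average of the iterates. Chang et al. (2022) extended this method to general weights. They showed that the asymptotic variance under IPW is of order $1/\varepsilon$, whereas it stays bounded under unit or square-root weights. Their Section 4.2 lists $\varepsilon_t\to0$ among the policies covered, but the corresponding result, Theorem G.1, assumes a positive limit.

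We ask what their estimator converges to when $\varepsilon_t$ tends to zero. The variance formula suggests that IPW only slows the rate to $(T\varepsilon_T)^{-1/2}$. The step size $\eta_t$ should not matter, because it does not appear in the limit for fixed $\varepsilon$. We show that this prediction fails once $\varepsilon_t$ decays faster than $\eta_t$.

The informal reason is as follows. Let $\eta_t\asymp t^{-\alpha}$ and $\varepsilon_t\asymp t^{-\beta}$ with $\beta>\alpha$, so that $R_t=\eta_t/\varepsilon_t\to\infty$. One exploration throws the iterate a distance of order $R_t$, and the greedy rounds need about $1/\eta_t$ steps to bring it back. With probability of order $1/R_t$, another exploration arrives first and multiplies the error by $R_t$ again. A *cascade* of $j$ explorations thus has height $R_T^j$ and occurs about $T^{1-\alpha-j(\beta-\alpha)}$ times. Every length $j$ contributes on the same scale to the expectation of the average, but only lengths $j\le(1-\alpha)/(\beta-\alpha)$ keep occurring.

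Our contributions are the following.

- We obtain the limiting distribution of the IPW average for all $\alpha<\beta\le1$, with explicit centering, rate and covariance. We assume only four moments for the covariate and two for the noise.
- We derive a Bahadur representation whose leading term is a sum of local U-statistics of orders $1,\dots,k$. It accounts for the change in the greedy policy during a cascade, which is what shifts the centering.
- We find the limit of the plug-in covariance estimator. For symmetric covariates and a non-integer ratio, it underestimates the standard error by a factor of exactly two.

Section 2 specifies the algorithm. Section 3 states the general results, and Section 4 evaluates them for symmetric, scalar and Gaussian covariates. The proofs are in the appendices.

### 1.1 Related works

**Inference for bandits via SGD.** The closest results are those of Chen et al. (2021) and Chang et al. (2022), which build on Polyak and Juditsky (1992) and require a positive limiting exploration rate. Han et al. (2025) and Duan et al. (2024) allow decaying exploration for weighted SGD in low-rank models, and base inference on a separate debiased estimator. Shen et al. (2026) allow decaying or zero exploration for the last iterate, with step sizes of order $1/t$. For IPW estimators not computed by SGD, see Hadad et al. (2021) and Guo and Xu (2025). We know of no earlier limit theorem for the IPW average when $\eta_t/\varepsilon_t\to\infty$.

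**Large steps and heavy tails.** Karampatziakis and Langford (2011) observed that large importance weights make gradient steps overshoot. With a constant step size, multiplicative noise produces power-law tails (Kesten, 1973; Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021). With infinite-variance gradient noise, averaged SGD is consistent and has a stable limit (Wang et al., 2021; Blanchet et al., 2026). Our limits have finite variance and need not be centered at the true parameter. Exponents determined by an integer number of jumps also occur in heavy-tailed large deviations (Rhee et al., 2019). Our counting of clusters follows the usual treatment of subgraph counts in sparse geometric graphs (Penrose, 2003).

## 2 Problem Setup

We use the linear regression model of Chang et al. (2022). Write $\theta^*=(\theta_0^*,\theta_1^*)\in\mathbb R^{2p}$, and let $e_a\otimes x\in\mathbb R^{2p}$ have $x$ in block $a$ and zero in the other block. Fix
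$$
\eta_t=\eta_0t^{-\alpha},\qquad \varepsilon_t=\varepsilon_0t^{-\beta},\qquad \eta_0>0,\quad \varepsilon_0\in(0,1],\quad \alpha\in(1/2,1),\quad \beta\in(0,1].
$$
The greedy arm $G_t$ maximizes $X_t^\top\theta_{a,t-1}$ over $a$, with ties broken by a fair coin. Let $B_t$ be independent Bernoulli$(\varepsilon_t/2)$ variables, independent of the covariates, noises and coins. The action is $A_t=G_t$ if $B_t=0$ and $A_t=1-G_t$ if $B_t=1$. In the second case we call $t$ an *exploration time*.

With $\phi_t=e_{A_t}\otimes X_t$ and any deterministic initial value, the algorithm is
$$
\theta_t=\theta_{t-1}-\eta_tg_t,\qquad g_t=w_t\phi_t(\phi_t^\top\theta_{t-1}-Y_t),\qquad \bar\theta_T=\frac1T\sum_{t=0}^{T-1}\theta_t .
$$
The weight is $w_t=(2-\varepsilon_t)^\gamma$ if $B_t=0$ and $w_t=\varepsilon_t^\gamma$ if $B_t=1$. We consider the three schemes compared by Chang et al. (2022):

- `IPW`, with $\gamma=-1$;
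- `sqrt-IPW`, with $\gamma=-1/2$;
- `vanilla`, with $\gamma=0$.

Let $a^\circ(x)$ be the inferior arm at $x$ under $\theta^*$. Define
$$
\Sigma=\mathbb E[XX^\top],\qquad H=\tfrac12\operatorname{diag}(\Sigma,\Sigma),\qquad \Gamma=\operatorname{diag}\big(\mathbb E[XX^\top\mathbf 1\{a^\circ(X)\ne a\}]\big)_{a=0,1}.
$$

## 3 Asymptotic Properties under Vanishing Exploration

### 3.1 Limiting distributions

The following assumptions are in force throughout.

**Assumption 1.** The pairs $(X_t,\xi_t)$ are i.i.d. The covariate $X$ has a density and $\mathbb E\|X\|^4<\infty$. The noise $\xi$ is independent of $X$, with mean zero and variance $\sigma^2\in(0,\infty)$.

**Assumption 2.** There is $\lambda>0$ such that $\mathbb E[XX^\top\mathbf 1\{X^\top v>0\}]\succeq\lambda I_p$ for all $v\neq0$.

**Assumption 3.** The difference $\Delta=\theta_1^*-\theta_0^*$ is nonzero, and $\mathbb E[\|X\|^2\mathbf 1\{|X^\top\Delta|\le u\|X\|\}]\le Cu$ for all $u>0$.

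Assumption 2 is the covariate diversity condition of Bastani et al. (2021), and Assumption 3 is a margin condition. When $\Delta\neq0$, both hold for the design $X\sim\mathcal N(\mu,I_p)$ of Chang et al. (2022). The first follows from continuity in $v$ on the unit sphere, and the second from polar coordinates.

For comparison, we first record the cases in which the argument of Polyak and Juditsky (1992) still applies.

**Proposition 3.1.** *Let $\beta<1$.*

1. *For `vanilla`, $\sqrt T(\bar\theta_T-\theta^*)\overset d\to\mathcal N(0,\sigma^2\Gamma^{-1})$.*
2. *For `sqrt-IPW`, $\sqrt T(\bar\theta_T-\theta^*)\overset d\to\mathcal N(0,2\sigma^2\Gamma^{-1}H\Gamma^{-1})$.*
3. *For `IPW` with $\beta<\alpha$, $T^{(1-\beta)/2}(\bar\theta_T-\theta^*)\overset d\to\mathcal N(0,V_0)$, where*
$$V_0=\frac{\sigma^2}{2\varepsilon_0(1+\beta)}H^{-1}(2H-\Gamma)H^{-1}.$$

From now on, unless stated otherwise, we consider `IPW` with $\beta>\alpha$. Put $\rho=\beta-\alpha$ and $R_t=\eta_t/\varepsilon_t$. Define an integer $k\ge1$ and a remainder $r$ by
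$$
1-\alpha=k\rho+r,\qquad 0\le r<\rho .
$$

The limit is built from a flow, which describes the greedy rounds, and a jump map, which describes an exploration. For $v,x\in\mathbb R^p$, with $y_\pm=\max(\pm y,0)$, let
$$
f(v)=\tfrac12\mathbb E[X(X^\top v)_+],\qquad K_x(v)=x\,(x^\top v)_- .
$$
Let $\Phi_s$ be the flow of $\dot v=-f(v)$, and let $J(v)=\int_0^\infty\Phi_s(v)\,ds$. These maps act on $\mathbb R^{2p}$ block by block. The scaled error after $j$ explorations, separated by scaled waiting times $s=(s_1,\dots,s_{j-1})$, is modeled by $Z_j=Z_j(s)$, where
$$
Z_1=\xi_1\,e_{a^\circ(X_1)}\otimes X_1,\qquad Z_{j+1}=K_{X_{j+1}}\big(\Phi_{s_j}(Z_j)\big). \tag{1}
$$
For a function $F$ of $z\in\mathbb R^{2p}$, put
$$
\nu_j(F)=2^{-j}\int_{\mathbb R_+^{j-1}}\mathbb E F(Z_j(s))\,ds ,
$$
with no integral when $j=1$. Finally, let
$$
\Lambda=\frac{\eta_0^{k-1}}{\varepsilon_0^{k}},\qquad b_k=\sum_{j=1}^k\nu_j(J),\qquad V_k=\frac{\Lambda}{2-r}\,\nu_k(JJ^\top).
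$$
The vector $b_k$ depends on the tuning parameters only through $k$.

**Theorem 3.2.** *For `IPW` with $\alpha<\beta\le1$, the matrix $V_k$ is positive definite, and the following hold.*

*(a) If $r>0$, then*
$$T^{r/2}(\bar\theta_T-\theta^*-b_k)\overset d\to\mathcal N(0,V_k).$$

*(b) If $r=0$, then $\bar\theta_T-\theta^*-b_k\overset d\to W_k$. Here $W_k$ is a non-Gaussian infinitely divisible vector with mean zero and covariance $V_k$. With $\psi(x)=e^{ix}-1-ix$,*
$$
\log\mathbb E e^{iy^\top W_k}=\int_0^1\nu_k\big(\psi(\Lambda u\,y^\top J)\big)\frac{du}{\Lambda u}.
$$

*(c) In both cases, $\mathbb E\bar\theta_T-\theta^*=O(1/T)$ and $\theta_T-\theta^*=O_p(T^{-\alpha/2})$.*

Part (c) shows that the shift $b_k$ cannot be detected by computing the bias. It also shows that averaging is harmful here, since $r<\alpha$. The schedule $\varepsilon_t=\varepsilon_0/t$ has $k=1$ and $r=0$, so it makes the IPW average inconsistent for every $\alpha$.

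### 3.2 Bahadur representation

Let $\chi=\min(\rho/2,\alpha/4)$. Since $r<\rho$ and $2r<1-\alpha<\alpha$, we have $\chi>r/2$. Fix $\kappa$ with
$$
0<k\kappa<\min(\rho-r,\ \chi-r/2), \tag{2}
$$
and put $L_t=\lceil t^{\alpha+\kappa}\rceil$.

A *chain* of length $j$ is a tuple $\boldsymbol\tau=(\tau_1<\dots<\tau_j)$ of positive integers with $\tau_{i+1}-\tau_i\le L_{\tau_i}$. Let $\mathcal C_j$ be the set of these chains. Let $Z(\boldsymbol\tau)$ be the vector (1) computed from $\xi_{\tau_1},X_{\tau_1},\dots,X_{\tau_j}$ with $s_i=\eta_{\tau_1}(\tau_{i+1}-\tau_i)$. Define
$$
B_{\boldsymbol\tau}=\prod_{i=1}^jB_{\tau_i},\qquad Q(\boldsymbol\tau)=\frac{R_{\tau_1}^j}{\eta_{\tau_1}}J(Z(\boldsymbol\tau)),\qquad U_{j,T}=\sum_{\boldsymbol\tau\in\mathcal C_j,\ \tau_1<T}B_{\boldsymbol\tau}Q(\boldsymbol\tau).
$$
These statistics involve only the independent variables $(B_t,X_t,\xi_t)$, and not the iterates.

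**Theorem 3.3.** *For `IPW` with $\alpha<\beta\le1$,*
$$
\bar\theta_T-\theta^*=\frac1T\sum_{j=1}^kU_{j,T}+O_p(T^{k\kappa-\chi}).
$$

The remainder is $o_p(T^{-r/2})$ by (2). All $k$ statistics contribute to the centering in Theorem 3.2, while only the last contributes to the fluctuations.

### 3.3 Online statistical inference

The plug-in procedure of Chang et al. (2022) uses
$$
\hat H_T=\frac1T\sum_{t=1}^Tw_t\phi_t\phi_t^\top,\qquad \hat S_T=\frac1T\sum_{t=1}^Tg_tg_t^\top,\qquad \hat V_T=\hat H_T^{-1}\hat S_T\hat H_T^{-1}.
$$
For $y\ne0$, its interval for $y^\top\theta^*$ at nominal level $1-q$ is $y^\top\bar\theta_T\pm z_{q/2}(y^\top\hat V_Ty/T)^{1/2}$.

**Theorem 3.4.** *(a) In the three cases of Proposition 3.1, the coverage converges to $1-q$.*

*(b) For `IPW` with $\beta>\alpha$ and $r>0$,*
$$
T^{r-1}\hat V_T\overset p\to\tilde V_k:=\frac{\Lambda}{2-r}H^{-1}\nu_k(zz^\top)H^{-1}\succ0 .
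$$
*The coverage converges to zero if $y^\top b_k\neq0$. Otherwise it converges to*
$$\mathbb P\Big(|\mathcal N(0,1)|\le z_{q/2}\sqrt{y^\top\tilde V_ky\,/\,y^\top V_ky}\Big).$$

## 4 Practical Examples

### 4.1 Symmetric covariates

**Corollary 4.1.** *Suppose that $X$ and $-X$ have the same law. Then $b_k=0$ for all $k$, so the IPW average is consistent if and only if $r>0$. In that case $V_k=4\tilde V_k$, and for every $y\ne0$,*
$$
\frac{\sqrt T\,y^\top(\bar\theta_T-\theta^*)}{(y^\top\hat V_Ty)^{1/2}}\overset d\to\mathcal N(0,4).
$$

The nominal 95% interval therefore has limiting coverage $\mathbb P(|\mathcal N(0,1)|\le0.98)\approx0.673$. This value does not depend on the dimension, the noise distribution or the tuning constants.

### 4.2 Asymmetric covariates

Write $b_{k,a}$ for block $a$ of $b_k$, and set $b_0=0$.

**Corollary 4.2.** *(a) Let $p=1$ and $m_\pm=\mathbb E[(X_\pm)^2]$. Then $b_k=0$ for even $k$, and for odd $k$,*
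$$
b_{k,a}=\frac12\,\mathbb E|\xi|\ \mathbb E\big[|X|\mathbf 1\{a^\circ(X)=a\}\big]\Big(\frac1{m_+}-\frac1{m_-}\Big).
$$
*If $m_+\ne m_-$, the IPW average is therefore consistent if and only if $r>0$ and $k$ is even.*

*(b) Let $X\sim\mathcal N(\mu,I_p)$ with $\mu\neq0$ and any $p$. Then $\mu^\top\Sigma(b_{k,a}+b_{k-1,a})<0$ for both arms and all $k\ge1$. In particular $b_1\neq0$, and no two consecutive shifts vanish.*

For example, take $X\sim\mathcal N(1,1)$, Gaussian noise and $\Delta>0$. Then $b_k\approx(-5.51\sigma,\,-0.42\sigma)$ for odd $k$. The table evaluates our results at $\alpha=0.8$, the exponent used by Chang et al. (2022).

| $\beta$ | $k$ | Order of fluctuations | Limit of $\bar\theta_T$ for $X\sim\mathcal N(1,1)$ | Coverage of the 95% interval, symmetric $X$ |
|---|---|---|---|---|
| 0.75 | – | $T^{-0.125}$ | $\theta^*$ | 95% |
| 0.86 | 3 | $T^{-0.01}$ | $\theta^*+b_1$ | 67.3% |
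| 0.87 | 2 | $T^{-0.03}$ | $\theta^*$ | 67.3% |
| 0.90 | 2 | $1$ | random | not determined |
| 0.91 | 1 | $T^{-0.045}$ | $\theta^*+b_1$ | 67.3% |
| 1 | 1 | $1$ | random | not determined |

**Remark 4.3.** For $\beta<1$, valid intervals are obtained by taking $\alpha>\beta$ or by using either of the other two weighting schemes. Our statements are asymptotic, and the approach to the limits can be very slow when $\beta-\alpha$ is small. We do not treat the boundary $\beta=\alpha$. Assumptions 1 and 2 also exclude an intercept.

## A Notation and auxiliary estimates

Let $\delta_t=\theta_t-\theta^*$, with blocks $\delta_{a,t}$. Then
$$
\delta_t=\delta_{t-1}-\eta_tw_t\phi_t(\phi_t^\top\delta_{t-1}-\xi_t). \tag{A.1}
$$
Every $\delta_t$ is square integrable. Let $\mathcal F_t$ contain all randomness up to time $t$. Let $\mathcal B=\sigma(B_t:t\ge1)$ and $\|V\|_{\mathcal B}=\mathbb E(\|V\|^2\mid\mathcal B)^{1/2}$. We write $V=O_{\mathcal B}(x)$ if $\|V\|_{\mathcal B}\le Cx$. The constants $c,C>0$ are deterministic and independent of time.

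**The flow.** The maps $f$ and $K_x$ are positively homogeneous and Lipschitz, the latter with constant $\|x\|^2$. For $u\ne v$,
$$
f(u)-f(v)=\frac12\int_0^1\mathbb E\big[XX^\top\mathbf 1\{X^\top(v+s(u-v))>0\}\big]\,ds\,(u-v).
$$
The segment from $v$ to $u$ meets the origin at most once, so Assumption 2 gives
$$
\langle f(u)-f(v),u-v\rangle\ge\tfrac\lambda2\|u-v\|^2,\qquad \|\Phi_s(u)-\Phi_s(v)\|\le e^{-\lambda s/2}\|u-v\|. \tag{A.2}
$$
Hence $\|\partial_s\Phi_s(v)\|\le Ce^{-\lambda s/2}\|v\|$, and $\Phi_s$ and $J$ are positively homogeneous and Lipschitz.

Let $\Xi_j=|\xi_1|\|X_1\|\prod_{i=2}^j\|X_i\|^2$, which is square integrable, and let $|s|=\sum_is_i$. Induction on $j$ gives, for $s'\ge s$ coordinatewise,
$$
\|Z_j(s)\|\le\Xi_je^{-\lambda|s|/2},\qquad \|Z_j(s')-Z_j(s)\|\le C\,\Xi_je^{-\lambda|s|/2}|s'-s|. \tag{A.3}
$$
In particular $\nu_j(\|z\|+\|z\|^2)<\infty$.

**The policy.** Let $G$ be a greedy arm at $x$ under $\theta$. For any arm $a$ and any $v\in\mathbb R^p$,
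$$
\big|\mathbf 1\{G=a\}x^\top v-(x^\top v)_+\big|=\big|\mathbf 1\{G\ne a\}x^\top v+(x^\top v)_-\big|\le\|x\|\,\|\theta_a-\theta_{1-a}-v\|. \tag{A.4}
$$
Indeed, the left side is either zero or $|x^\top v|$. It is nonzero only if $x^\top v$ and $x^\top(\theta_a-\theta_{1-a})$ have a nonpositive product.

Similarly, $G=a^\circ(x)$ implies $|x^\top\Delta|\le\sqrt2\|x\|\|\theta-\theta^*\|$. Assumption 3 then gives
$$
\mathbb E\big[\|X_t\|^2\mathbf 1\{G_t=a^\circ(X_t)\}\mid\mathcal F_{t-1}\big]\le C\|\delta_{t-1}\|. \tag{A.5}
$$

Let $\Gamma_t=\operatorname{diag}(\mathbb E[X_tX_t^\top\mathbf 1\{G_t=a\}\mid\mathcal F_{t-1}])_{a=0,1}$. Then $\|\Gamma_t-\Gamma\|\le C\|\delta_{t-1}\|$ by (A.5). Also $\Gamma_t\succeq\lambda I$ by Assumption 2. This remains true when the two estimates coincide, because $\Sigma/2\succeq\lambda I$. For $m=1,2$,
$$
\mathbb E[w_t^m\phi_t\phi_t^\top\mid\mathcal F_{t-1}]=\tfrac12(2-\varepsilon_t)^{1+m\gamma}\,\Gamma_t+\tfrac12\varepsilon_t^{1+m\gamma}(2H-\Gamma_t). \tag{A.6}
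$$

## B Proofs of Proposition 3.1 and Theorem 3.4(a)

Let $d_t=\mathbb Ew_t^2$. It is of order $1$ in the first two cases and of order $t^\beta$ in the third, so $\eta_td_t\to0$. By (A.1) and (A.6), for large $t$,
$$\mathbb E\|\delta_t\|^2\le(1-c\eta_t)\mathbb E\|\delta_{t-1}\|^2+C\eta_t^2d_t.$$
Since $\alpha<1$, induction gives $\mathbb E\|\delta_t\|^2\le C\eta_td_t$.

Let $H_t$ be the matrix (A.6) with $m=1$, and let $H_t^*$ be the same matrix with $\Gamma$ in place of $\Gamma_t$. Then $H_t^*\succeq cI$ and $\|H_{t+1}^*-H_t^*\|\le C/t$. Rearranging (A.1),
$$
\delta_{t-1}=(H_t^*)^{-1}\Big[w_t\phi_t\xi_t+\frac{\delta_{t-1}-\delta_t}{\eta_t}-(w_t\phi_t\phi_t^\top-H_t)\delta_{t-1}-(H_t-H_t^*)\delta_{t-1}\Big].
$$
After summing over $t\le T$, the last three terms are $o_p(\sqrt{Td_T})$:

- The second has $L^1$ norm $O(\sqrt{d_T/\eta_T})$, by summation by parts.
- The third is a martingale with variance at most $C\sum_td_t\mathbb E\|\delta_{t-1}\|^2=o(Td_T)$.
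- The fourth vanishes for `IPW`. Otherwise its $L^1$ norm is at most $C\sum_t\mathbb E\|\delta_{t-1}\|^2=O(T^{1-\alpha})=o(\sqrt T)$.

For the first term we use Hall and Heyde (1980, Corollary 3.1 and Theorem 2.23). Suppose a martingale difference array satisfies the Lindeberg condition, and its summed conditional covariances converge in probability to a constant matrix. Then its sum is asymptotically normal with that covariance, and its sum of outer products has the same limit.

The Lindeberg condition holds because $w_t$ is independent of $(X_t,\xi_t)$ and $\varepsilon_T^\gamma=o(\sqrt{Td_T})$. By (A.6), $H_t^*$ converges to $\Gamma$, $\Gamma/\sqrt2$ and $H$ in the three cases. The conditional covariance of $w_t\phi_t\xi_t$ is, respectively, $\sigma^2\Gamma$, $\sigma^2H$ and $\sigma^2(2H-\Gamma)/(2\varepsilon_t)$, up to an $L^1$ error $o(d_t)$. Summation proves Proposition 3.1.

Finally, $\hat H_T-T^{-1}\sum_tH_t$ has second moment $O(d_T/T)\to0$, so $\hat H_T\overset p\to\lim H_t^*$. Also $\sum_t\mathbb E\|g_t+w_t\phi_t\xi_t\|^2=o(Td_T)$. The statement on outer products, applied to $w_t\phi_t\xi_t$, now proves Theorem 3.4(a). ∎

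## C Proof of the Bahadur representation

Put $\Lambda_t=R_t^k/\eta_t=\Lambda t^{1-r}$. A chain of length at most $k+1$ starting at $t$ lies in $[t,t+CL_t]$. Since $\kappa<\chi\le\rho/2$ and $\rho\le1-\alpha$,
$$
L_t/t+R_t^{-1}+\varepsilon_t+\eta_t^{1/4}\le Ct^{-\chi}. \tag{C.1}
$$
Thus $\eta$, $\varepsilon$ and $R$ vary by a factor $1+O(t^{-\chi})$ on such an interval.

For fixed $l$, consider the sets of $l$ exploration times in $[t,t+CL_t]$ that contain $t$. Their expected number is at most
$$
C\varepsilon_t(L_t\varepsilon_t)^{l-1}\le Ct^{(l-1)\kappa}\eta_tR_t^{-l}. \tag{C.2}
$$

Link two consecutive exploration times $\tau<\tau'$ if $\tau'-\tau\le L_\tau$. A *cluster* is a maximal linked sequence. The *window* of a cluster $(\tau_1,\dots,\tau_m)$ is $[\tau_1,\tau_m+L_{\tau_m}]$. Distinct windows are disjoint, and every chain with $B_{\boldsymbol\tau}=1$ is contained in one cluster. Moreover,
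$$
\mathbb P(T\text{ lies in a window})\le CL_T\varepsilon_T\to0. \tag{C.3}
$$

**Lemma C.1.** *Almost surely there is a finite $\mathcal B$-measurable time $t_*$, at which a cluster starts, with the following properties.*

1. *Every cluster starting at or after $t_*$ has at most $k$ elements.*
2. *If $t\ge t_*$ starts a cluster or lies outside all windows, then $\|\delta_{t-1}\|_{\mathcal B}\le C\sqrt{\eta_t}$.*

*Proof.* For $l=k+1$, the bound (C.2) is of order $t^{-1+k\kappa-(\rho-r)}$, which is summable by (2). The first property follows from the Borel–Cantelli lemma. There are infinitely many clusters because $\sum_t\varepsilon_t=\infty$.

If $B_t=0$ and $t$ is large, then $w_t\in[1/2,1]$ and $\Gamma_t\succeq\lambda I$ give, for each arm,
$$
\mathbb E(\|\delta_{a,t}\|^2\mid\mathcal F_{t-1},\mathcal B)\le(1-c\eta_t)\|\delta_{a,t-1}\|^2+C\eta_t^2 .
$$
Suppose that $s$ is large and $(s,t]$ contains no exploration time. Iterating, and using $\eta_{t-1}-\eta_t=o(\eta_t^2)$, we obtain
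$$
\|\delta_{a,t}\|_{\mathcal B}^2\le e^{-c(t-s)\eta_t}\|\delta_{a,s}\|_{\mathcal B}^2+C\eta_t. \tag{C.4}
$$
Here the arm $a$ may be $\mathcal F_s$-measurable. If instead $B_t=1$, then (A.1) gives $\|\delta_t\|_{\mathcal B}\le CR_t(1+\|\delta_{t-1}\|_{\mathcal B})$.

Let $(\tau_1,\dots,\tau_m)$ be the $n$th cluster, with $n$ large, and put $y_n=\|\delta_{\tau_1-1}\|_{\mathcal B}^2$. For $t\ge\tau_m+L_{\tau_m}$ we have $(t-\tau_m)\eta_t\ge ct^\kappa$, as is seen by treating $t\le2\tau_m$ and $t>2\tau_m$ separately. For all such $t$ before the next cluster, it follows that
$$
\|\delta_t\|_{\mathcal B}^2\le Ce^{-ct^\kappa}t^{2k\rho}(1+y_n)+C\eta_t .
$$
Hence $y_{n+1}\le(1+y_n)/4$ eventually, and so $y_n\le1$ eventually. The same display then gives the second property. ∎

Call a cluster *late* if it starts at or after $t_*$. We may take $t_*$ larger than any fixed constant.

**Lemma C.2.** *Let $(\tau_1,\dots,\tau_m)$ be a late cluster. Write $\tau=\tau_1$, $R=R_\tau$, $\eta=\eta_\tau$ and $\tau_{m+1}=\tau_m+L_{\tau_m}+1$. For $j\le m$ and $\tau_j\le t<\tau_{j+1}$,*
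$$
\delta_t=z_t+O_{\mathcal B}(R^j\tau^{-\chi}),\qquad z_t:=R^j\,\Phi_{\eta(t-\tau_j)}\big(Z(\tau_1,\dots,\tau_j)\big).
$$

*Proof.* Let $a=a^\circ(X_\tau)$. The vector $z_t$ is supported on block $a$, and we denote this block by $v_t$. By (A.3), $z_t=O_{\mathcal B}(R^j)$. We argue by induction along the cluster.

*Step 1: the first exploration.* By (A.1),
$$
\delta_\tau-z_\tau=(I-R\phi_\tau\phi_\tau^\top)\delta_{\tau-1}+R\xi_\tau(\phi_\tau-e_a\otimes X_\tau).
$$
The first term is $O_{\mathcal B}(R\eta^{1/2})$ by Lemma C.1. The second vanishes unless $G_\tau=a^\circ(X_\tau)$. It is therefore $O_{\mathcal B}(R\eta^{1/4})$ by (A.5), which also holds given $\mathcal B$. By (C.1), the claim holds at $t=\tau$.

*Step 2: greedy rounds.* Assume the claim at $\tau_j$. By (C.4), for $\tau_j\le t<\tau_{j+1}$,
$$
u_t:=\delta_{a,t}=O_{\mathcal B}(R^j),\qquad \delta_{1-a,t}=O_{\mathcal B}(R^j\tau^{-\chi}).
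$$
For $t>\tau_j$ in this range, write $u_t=u_{t-1}-\eta f(u_{t-1})+\eta M_t+\eta N_t$, where
$$
\begin{aligned}
M_t&=f(u_{t-1})-\tfrac12X_t(X_t^\top u_{t-1})_+,\\
N_t&=\tfrac12X_t\big[(X_t^\top u_{t-1})_+-\mathbf 1\{G_t=a\}X_t^\top u_{t-1}\big]\\
&\quad+\mathbf 1\{G_t=a\}X_t\Big[\Big(\frac12-\frac{\eta_tw_t}\eta\Big)X_t^\top u_{t-1}+\frac{\eta_tw_t}\eta\,\xi_t\Big].
\end{aligned}
$$
The term $M_t$ is $O_{\mathcal B}(R^j)$ and has mean zero given $\mathcal F_{t-1}$ and $\mathcal B$. By (A.4), the first part of $N_t$ has norm at most $\|X_t\|^2(\|\Delta\|+\|\delta_{1-a,t-1}\|)$. By (C.1), $\eta_tw_t/\eta=1/2+O(\tau^{-\chi})$ and $1\le CR^j\tau^{-\chi}$. Hence $N_t=O_{\mathcal B}(R^j\tau^{-\chi})$.

The flow satisfies $v_t=v_{t-1}-\eta f(v_{t-1})+O_{\mathcal B}(\eta^2R^j)$. By (A.2) and the Lipschitz property, the map $u\mapsto u-\eta f(u)$ multiplies squared distances by at most $1-c\eta$. Orthogonality of $M_t$ to the past, followed by Young's inequality, gives
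$$
\begin{aligned}
\|u_t-v_t\|_{\mathcal B}^2&\le\Big(1+\frac{c\eta}2\Big)\Big[(1-c\eta)\|u_{t-1}-v_{t-1}\|_{\mathcal B}^2+C\eta^2R^{2j}\Big]+C\eta R^{2j}\tau^{-2\chi}\\
&\le\Big(1-\frac{c\eta}2\Big)\|u_{t-1}-v_{t-1}\|_{\mathcal B}^2+C\eta R^{2j}\tau^{-2\chi}.
\end{aligned}
$$
Iterating proves the claim up to time $\tau_{j+1}-1$.

*Step 3: a further exploration.* Let $j<m$ and $t=\tau_{j+1}$. Apply (A.4) with $v=v_{t-1}$, noting that
$$\|\theta_{a,t-1}-\theta_{1-a,t-1}-v_{t-1}\|\le\|\Delta\|+\sqrt2\|\delta_{t-1}-z_{t-1}\|.$$
Since $A_t=1-G_t$, we obtain
$$
\big\|\phi_t\phi_t^\top\delta_{t-1}+K_{X_t}(z_{t-1})\big\|\le C\|X_t\|^2\big(1+\|\delta_{t-1}-z_{t-1}\|\big).
$$
The remaining terms $\delta_{t-1}$ and $R_t\phi_t\xi_t$ of (A.1) are $O_{\mathcal B}(R^j)$. Therefore
$$\delta_t=R_tK_{X_t}(z_{t-1})+O_{\mathcal B}(R^{j+1}\tau^{-\chi}).$$
By homogeneity, $z_t=R\,K_{X_t}(\Phi_\eta(z_{t-1}))$. This differs from $R_tK_{X_t}(z_{t-1})$ by $O_{\mathcal B}(R^{j+1}\tau^{-\chi})$, which proves the claim at $\tau_{j+1}$. The induction has at most $k$ stages, so the constants stay bounded. ∎

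**Proof of Theorem 3.3.** Consider a late cluster $\boldsymbol\tau$ of length $m$, with the notation of Lemma C.2. Its window has at most $C\tau^\kappa/\eta$ points. The times before $\tau_m$ contribute $O_{\mathcal B}(R^{m-1}\tau^\kappa/\eta)$ to $\sum_t\delta_t$. For the remaining times, comparing the sum with the integral defining $J$ gives
$$
\sum_{t=\tau_m}^{\tau_{m+1}-1}z_t=Q(\boldsymbol\tau)+O_{\mathcal B}\Big(\frac{R^m}\eta\big(\eta+e^{-c\tau^\kappa}\big)\Big).
$$
Each shorter chain $\boldsymbol\tau'$ contained in the cluster has $Q(\boldsymbol\tau')=O_{\mathcal B}(R^{m-1}/\eta)$. By Lemma C.2 and (C.1),
$$
\sum_{t\in\text{window}}\delta_t=\sum_{\text{chains }\boldsymbol\tau'\subseteq\boldsymbol\tau}Q(\boldsymbol\tau')+O_{\mathcal B}\Big(\frac{R^m}{\eta}\tau^{\kappa-\chi}\Big).
$$
By (C.2), the sum of these error bounds over the late clusters starting before $T$ has expectation at most
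$$C\sum_{t<T}\sum_{m\le k}t^{m\kappa-\chi}\le CT^{1+k\kappa-\chi}.$$

By Lemma C.1, the times in $[t_*,T)$ outside all windows contribute $O_{\mathcal B}(T^{1-\alpha/2})$. The times before $t_*$, and the chains starting before $t_*$, contribute an almost surely finite amount. By (C.3), with probability tending to one, $t_*\le T$ and every window starting before $T$ also ends before $T$. Markov's inequality completes the proof. ∎

## D Proof of Theorem 3.2

**Step 1: sums over chains.** Let $\lceil s\rceil_t$ round each coordinate of $s$ up to a multiple of $\eta_t$. Since $Z(\boldsymbol\tau)$ is independent of $B_{\boldsymbol\tau}$,
$$
\sum_{\boldsymbol\tau\in\mathcal C_j,\ \tau_1=t}\mathbb E\big[B_{\boldsymbol\tau}F(Z(\boldsymbol\tau))\big]=\frac{\eta_t}{R_t^j}\,2^{-j}\int_{\mathbb R_+^{j-1}}\omega_t(s)\,\mathbb EF\big(Z_j(\lceil s\rceil_t)\big)\,ds. \tag{D.1}
$$
Here $\omega_t(s)=\prod_i(\varepsilon_{\tau_i}/\varepsilon_t)$ if the gaps $\lceil s\rceil_t/\eta_t$ define a chain starting at $t$, and $\omega_t(s)=0$ otherwise. Thus $0\le\omega_t\le1$, and $\omega_t(s)=1+O(t^{-\chi})$ when $\max_is_i\le\eta_0t^\kappa$.

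Taking $F=J$ and using (A.3), we obtain
$$
\mathbb EU_{j,T}=T\nu_j(J)+O(T^{1-\chi}).
$$
Since $\chi>r/2$, this gives the centering $b_k$. It remains to find the limit of $T^{r/2-1}\sum_j(U_{j,T}-\mathbb EU_{j,T})$.

**Step 2: second moments.** Partition the positive integers into intervals $I_n=[t_n,t_{n+1})$, with $t_1=1$ and $t_{n+1}=t_n+L_{t_n}$. Every increasing tuple in one interval is a chain.

For $\boldsymbol\tau\in\mathcal C_j$, put $q_{\boldsymbol\tau}=R_{\tau_1}^j\eta_{\tau_1}^{-1}(\mathbb E\|Z(\boldsymbol\tau)\|^2)^{1/2}$, so that $\mathbb E\|Q(\boldsymbol\tau)\|^2\le Cq_{\boldsymbol\tau}^2$. By (A.3) and (D.1), for $d\ge0$,
$$
\sum_{\boldsymbol\tau\in\mathcal C_j,\ \tau_1=t,\ \tau_j\ge t+d}\mathbb E[B_{\boldsymbol\tau}]\,q_{\boldsymbol\tau}^2\le C\frac{R_t^j}{\eta_t}e^{-c\eta_td}. \tag{D.2}
$$

Write $\boldsymbol\tau\sim\boldsymbol\tau'$ for distinct chains in $\mathcal C_j$, both starting before $T$, that share an element or lie in the same $I_n$. Their union has $l\in[j+1,2j]$ elements and lies in $[t,t+CL_t]$, where $t$ is its minimum. Each union arises from a bounded number of pairs. By (C.2), for $j\le k$,
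$$
\sum_{\boldsymbol\tau\sim\boldsymbol\tau'}\mathbb E[B_{\boldsymbol\tau}B_{\boldsymbol\tau'}]\,q_{\boldsymbol\tau}q_{\boldsymbol\tau'}\le C\sum_{t<T}\sum_{l=j+1}^{2j}t^{(l-1)\kappa}\frac{R_t^{2j-l}}{\eta_t}\le CT^{2-r+k\kappa-\rho}=o(T^{2-r}). \tag{D.3}
$$

Summands of $U_{j,T}$ indexed by disjoint chains are independent. For overlapping chains, the covariance is at most a constant times the corresponding term in (D.3). Hence (D.2) and (D.3) show that $U_{j,T}$ has variance $o(T^{2-r})$ for $j<k$.

The same holds for the part of $U_{k,T}$ indexed by chains that are not contained in a single $I_n$. Indeed, by (D.2), its diagonal terms sum to at most
$$
C\sum_{n:\,t_n<T}\ \sum_{t\in I_n}\Lambda_te^{-c\eta_t(t_{n+1}-t)}\le C\sum_{n:\,t_n<T}\Lambda_{t_n}|I_n|\,t_n^{-\kappa}\le CT^{2-r-\kappa}.
$$

**Step 3: characteristic functions.** Fix $y\in\mathbb R^{2p}$. For $\boldsymbol\tau\in\mathcal C_k$ with $\tau_1<T$, put
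$$x_{\boldsymbol\tau}=T^{r/2-1}B_{\boldsymbol\tau}\,y^\top Q(\boldsymbol\tau),\qquad x_n=\sum_{\boldsymbol\tau\subseteq I_n}x_{\boldsymbol\tau}.$$
The variables $x_n$ are independent. By Step 2, it suffices to study $\sum_n(x_n-\mathbb Ex_n)$.

By (D.2) and (D.3), $\sum_n\mathbb Ex_n^2=O(1)$ and $\max_n\mathbb Ex_n^2\le CL_T/T+o(1)\to0$. By (D.1), $|\mathbb Ex_n|\le C|I_n|T^{r/2-1}$. Hence
$$\sum_n(\mathbb Ex_n)^2\le CL_TT^{r-1}\le CT^{\kappa-k\rho}\to0.$$
Expanding the logarithm of $\mathbb Ee^{ix_n}=1+i\mathbb Ex_n+\mathbb E\psi(x_n)$ therefore gives
$$
\mathbb E\exp\Big(i\sum_n(x_n-\mathbb Ex_n)\Big)=\exp\Big(\sum_n\mathbb E\psi(x_n)+o(1)\Big).
$$

The identity $\psi(u+v)-\psi(u)-\psi(v)=(e^{iu}-1)(e^{iv}-1)$ implies
$$\Big|\psi\Big(\sum_lu_l\Big)-\sum_l\psi(u_l)\Big|\le\sum_{l<l'}|u_lu_{l'}|.$$
By (D.3), we may thus replace $\psi(x_n)$ by $\sum_{\boldsymbol\tau\subseteq I_n}\psi(x_{\boldsymbol\tau})$. Since $|\psi(x)|\le x^2/2$, the last bound of Step 2 lets us restore the chains that cross a boundary. By (D.1), the exponent equals
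$$
\frac1T\sum_{t<T}2^{-k}\int\omega_t(s)\,\frac T{\Lambda_t}\,\mathbb E\psi\Big(\Lambda_tT^{r/2-1}\,y^\top J\big(Z_k(\lceil s\rceil_t)\big)\Big)ds+o(1).
$$

For $t<T$ we have $|(T/\Lambda_t)\psi(\Lambda_tT^{r/2-1}x)|\le\Lambda x^2/2$. As $t/T\to u\in(0,1)$, locally uniformly in $x$,
$$
\frac T{\Lambda_t}\psi(\Lambda_tT^{r/2-1}x)\to\begin{cases}-\Lambda u^{1-r}x^2/2,&r>0,\\ \psi(\Lambda ux)/(\Lambda u),&r=0.\end{cases}
$$
Dominated convergence, justified by (A.3), gives the limits in (a) and (b).

**Step 4: non-degeneracy.** We first work in $\mathbb R^p$. Differentiating $J(\Phi_s(v))=J(v)-\int_0^s\Phi_u(v)\,du$ at $s=0$ gives $DJ(v)f(v)=v$ wherever the Lipschitz map $J$ is differentiable.

Fix a nonzero $y\in\mathbb R^p$ and consider the cone $D=\{v:y^\top J(v)=0\}$. The gradient of a Lipschitz function vanishes almost everywhere on a level set. Hence $y^\top v=0$ almost everywhere on $D$, so $D$ has Lebesgue measure zero. Since $X_k$ has a density, $X_k\notin D\cup(-D)$ almost surely.

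For each arm $a$ and each $s$, block $a$ of $Z_k(s)$ is a nonzero multiple of $X_k$ with positive probability, and the other block is then zero. This follows from $\sigma>0$, Assumption 2, and $\Phi_s(v)\ne0$ for $v\neq0$. Therefore $\nu_k(JJ^\top)\succ0$. The same reasoning gives $\nu_k(zz^\top)\succ0$.

The Lévy–Khintchine exponent in (b) thus has a nonzero jump measure, so $W_k$ is not Gaussian. Differentiating it at zero gives mean zero and covariance $V_k$.

**Step 5: part (c).** For `IPW`, (A.6) gives $\mathbb E\delta_t=(I-\eta_tH)\mathbb E\delta_{t-1}$. Hence $\|\mathbb E\delta_t\|\le Ce^{-ct^{1-\alpha}}$, which is summable. The bound on $\theta_T$ follows from Lemma C.1 and (C.3). ∎

## E Proof of Theorem 3.4(b)

Since $r>0$, we have $\beta<1$. By (A.6), $\hat H_T-H$ is an average of martingale differences and has second moment $O(T^{\beta-1})$. Hence $\hat H_T\overset p\to H$.

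If $B_t=0$, then $\|g_t\|_{\mathcal B}\le C(1+\|\delta_{t-1}\|_{\mathcal B})$. The times outside all windows therefore contribute $O_p(T)=o_p(T^{2-r})$ to $\sum_tg_tg_t^\top$.

Consider a late cluster $\boldsymbol\tau$ of length $m$. Lemma C.2 and $g_t=(\delta_{t-1}-\delta_t)/\eta_t$ give
$$
g_{\tau_j}=-\frac{R^j}\eta\big(Z(\tau_1,\dots,\tau_j)+O_{\mathcal B}(\tau^{-\chi})\big).
$$
The greedy rounds in its window contribute at most $CL_\tau R^{2m}\le CR^{2m}\eta^{-2}\tau^{-\chi}$ in conditional expectation. So the sum of $g_tg_t^\top$ over the window equals $R^{2m}\eta^{-2}Z(\boldsymbol\tau)Z(\boldsymbol\tau)^\top$, up to an error with conditional $L^1$ norm at most $CR^{2m}\eta^{-2}\tau^{-\chi}$.

By (C.2), the sum of $R^{2m}\eta^{-2}$ over the clusters of length $m$ starting before $T$ has expectation $O(T^{2-r+k\kappa-(k-m)\rho})$. This is $o(T^{2-r})$ for $m<k$. For $m=k$, the errors have expected sum $O(T^{2-r+k\kappa-\chi})=o(T^{2-r})$. Using (C.3), we conclude that
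$$
T^{r-1}\hat S_T=P_T(zz^\top)+o_p(1),\qquad P_T(F):=T^{r-2}\sum_{\boldsymbol\tau\in\mathcal C_k,\ \tau_1<T}B_{\boldsymbol\tau}\Lambda_{\tau_1}^2F(Z(\boldsymbol\tau)).
$$

For continuous $F$ with $\|F(z)\|\le\|z\|^2$, (D.1) and (A.3) give $\mathbb EP_T(F)\to\Lambda\nu_k(F)/(2-r)$. Let $F_M(z)=zz^\top\min(1,M/\|z\|)$. Since $\|F_M(z)\|\le M\|z\|$, (D.2) and (D.3) bound the variance of $P_T(F_M)$ by
$$CM^2T^{2r-4}\Lambda_T^2T^{2-r}=O(M^2T^{-r}).$$
Also $\nu_k(\|zz^\top-F_M\|)\to0$ as $M\to\infty$. Letting first $T$ and then $M$ tend to infinity gives
$$T^{r-1}\hat S_T\overset p\to\frac{\Lambda}{2-r}\nu_k(zz^\top).$$
The coverage statements follow from Theorem 3.2(a) and Slutsky's lemma. ∎

## F Proofs for the examples

By (1),
$$
\nu_{j+1}(F)=\nu_j\Big(\frac12\int_0^\infty\mathbb EF\big(K_X(\Phi_s(z))\big)\,ds\Big). \tag{F.1}
$$
Put $h(v)=\mathbb E[X|X^\top v|]$, acting on $\mathbb R^{2p}$ block by block. Put $n_j=\nu_j(z)$, so that $n_1=0$. For $v\in\mathbb R^p$,
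$$
v=\int_0^\infty f(\Phi_s(v))\,ds,\qquad f(v)-\tfrac12\mathbb EK_X(v)=\tfrac12\Sigma v,\qquad f(v)+\tfrac12\mathbb EK_X(v)=\tfrac12h(v).
$$
The first two identities and (F.1) give $n_j-n_{j+1}=H\nu_j(J)$, and hence $Hb_k=-n_{k+1}$. The first and third then give
$$
H(b_k+b_{k-1})=-\frac12\,\nu_k\Big(\int_0^\infty h(\Phi_s(z))\,ds\Big). \tag{F.2}
$$

**Proof of Corollary 4.1.** Symmetry gives $h=0$, so $b_k=0$ by (F.2) and induction. It also gives $f(v)=\Sigma v/4$. Thus $J(z)=2H^{-1}z$ on $\mathbb R^{2p}$, and $V_k=4\tilde V_k$. Now apply Theorems 3.2 and 3.4. ∎

**Proof of Corollary 4.2.** (a) For $v>0$, we have $\Phi_s(v)=e^{-m_+s/2}v$, and $K_X(v)$ is nonpositive with mean $-m_-v$. For $v<0$, we have $\Phi_s(v)=e^{-m_-s/2}v$, and $K_X(v)$ is nonnegative with mean $-m_+v$.

Fix an arm $a$, and let $n_j^\pm$ be the $\nu_j$-integrals of the positive and negative parts of coordinate $a$. Since $\mathbb E\xi=0$,
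$$
n_1^+=n_1^-=\tfrac14\,\mathbb E|\xi|\ \mathbb E\big[|X|\mathbf 1\{a^\circ(X)=a\}\big].
$$
By (F.1), $n_{j+1}^+=(m_+/m_-)n_j^-$ and $n_{j+1}^-=(m_-/m_+)n_j^+$. Coordinate $a$ of $\nu_j(J)$ is therefore
$$
\frac{2n_j^+}{m_+}-\frac{2n_j^-}{m_-}=(-1)^{j-1}\,2n_1^+\Big(\frac1{m_+}-\frac1{m_-}\Big).
$$
Summing over $j\le k$ gives the formula. The consistency statement follows from Theorem 3.2.

(b) Gaussian integration by parts gives
$$h(v)=\mu\,\mathbb E|X^\top v|+v\,\mathbb E\operatorname{sign}(X^\top v).$$
The last expectation has the sign of $\mu^\top v$, so $\mu^\top h(v)>0$ for $v\ne0$. By Step 4 of Appendix D, each block of $z$ is nonzero on a set of positive $\nu_k$-measure. Taking the inner product of block $a$ of (F.2) with $\mu$ proves the claim. ∎
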